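\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Val}{\mathbf{Val}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Sample Complexity of Robustness Verification for Ensembles of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Sample Complexity of Robustness Verification for Ensembles}
\institute{}
\maketitle

\begin{abstract}
A verifier for classifier ensembles certifies that, on a given data set, no randomized attack inflicts a mean loss of $\alpha$ or more on every classifier.
We ask how many random data points it takes for this certificate to imply a bound $\beta$ on the underlying population, when the ensemble may depend on the data.
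We consider binary linear classifiers on $\R^d$, attacks bounded in the $\ell_1$ norm, and constants $0<\alpha<\beta<1$.
For one classifier the answer is known to be $\Theta(d)$.
For ensembles of unrestricted size, we prove that it is $\Theta(d^3)$ if $\beta<2\alpha$ and $\Theta(d)$ if $\beta>\sqrt{2\alpha}$.
The amount of data needed for any nontrivial conclusion thus jumps from linear to cubic at $\alpha=1/2$.
For numbers of polynomial bit length, the factor $2$ is a sharp threshold: the cubic lower bound persists, while $O(d^2\log d)$ points suffice whenever $\beta>2\alpha$.
The latter bound is tight up to polylogarithmic factors for a range of parameters with small $\alpha$.
\end{abstract}

\section{Introduction}
Learned classifiers are used in systems whose failures are costly, and small perturbations of their inputs can make them fail.
One defense is to keep an \emph{ensemble} of classifiers and to hide which of them will be used.
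The attacker then plays a zero-sum game and may profit from randomizing~\cite{PS}.

Gross, Jansen, P\'erez, and Raaijmakers~\cite{GJPR} gave a complete verification procedure for this setting.
Given an ensemble, a labelled data set $X$, and bounds $\eps$ and $\alpha$, it decides whether some randomized attack of $\ell_1$ norm at most $\eps$ causes every classifier a mean loss of at least $\alpha$ on $X$.
If there is none, the ensemble is \emph{$(\eps,\alpha)$-robust}.
Their encodings contain a copy of each classifier for every attack and every data point, and they bound the number of attacks that must be considered.

We study the number of data points.
A certificate speaks only about $X$, whereas the ensemble will face the whole population from which $X$ was drawn.
If an ensemble of $m$ classifiers is fixed before $X$ is drawn, then $O(\log 2m)$ points suffice for constant accuracy: apply Hoeffding's inequality to an optimal attack on the population.
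This argument fails if the ensemble is trained on $X$, or is repaired until the verifier accepts it.
We therefore ask for the sample size $N$ from which on \emph{every} ensemble that is $(\eps,\alpha)$-robust on $X$ is $(\eps,\beta)$-robust on the population.

Table~\ref{tab:results} lists our answers for binary linear classifiers.
First, an ensemble of $O(d)$ classifiers, with $O(d^2)$ parameters in total, can mislead the verifier on $\Omega(d^3)$ points.
It is certified at $\alpha=0.51$, and yet one deterministic attack fools \emph{all} of its members on $99\%$ of the population.
The order $d^3$ is optimal, however large the ensemble.
Second, $0.51$ cannot be replaced by $0.49$.
A certificate at that level, on only $O(d)$ points, already implies robustness at $\beta=0.99$.
Third, for numbers of polynomial bit length, the cubic regime ends at $\beta=2\alpha$, and a quadratic regime also occurs.
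Linear classifiers are one-layer networks, so the lower bounds apply to the ensembles of~\cite{GJPR}, whatever solver or encoding is used.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Range & Data points & For $m\ge d$ & Proved in\\
\midrule
$\beta<2\alpha$ & $\Theta(dr^2\log(2d/r))$ & $\Theta(d^3)$ & Thm.~\ref{thm:cubic}\\
$\beta>2\alpha$ $(*)$ & $O(dr\log d)$ & $O(d^2\log d)$ & Prop.~\ref{prop:two}\\
$2\alpha<\beta\le\kappa\alpha^{1-\kappa}$ $(*)$ & $\tilde\Theta(dr)$ & $\tilde\Theta(d^2)$ & Prop.~\ref{prop:two}, Thm.~\ref{thm:quad}\\
$\beta>\sqrt{2\alpha}$ & $\Theta(d)$ & $\Theta(d)$ & Prop.~\ref{prop:root}\\
\bottomrule
\end{tabular}
\medskip
\caption{Results for at most $m$ linear classifiers on $\R^d$, fixed $0<\alpha<\beta<1$, and sufficiently large $r=\min\{m,d\}$. Rows marked $(*)$ assume numbers of polynomial bit length. The constant $\kappa>0$ is absolute, and $\tilde\Theta$ hides polylogarithmic factors.}
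\label{tab:results}
\end{table}

\subsection*{Related work}
Cullina, Bhagoji, and Mittal~\cite{CBM} showed that a single linear classifier has adversarial VC dimension $d+1$, which settles the case $m=1$.
The closest work on ensembles is by Attias, Kontorovich, and Mansour~\cite{AKM}.
They prove uniform convergence for the loss of mixtures that we also use.
Their sample size grows with the number of admissible perturbations, so it gives no bound for a norm ball.
Meunier et al.~\cite{MSPAC} approximate the game from samples for a fixed set of classifiers.

Montasser, Hanneke, and Srebro~\cite{MHS} constructed VC classes for which robust uniform convergence fails, and showed that suitable improper learners still succeed.
Such learners are now known to need a number of samples only linear in the VC dimension~\cite{Mon,HS}.
These guarantees concern the output of a particular algorithm.
A verifier, in contrast, does not know how its input was produced.
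We are not aware of an earlier superlinear lower bound, or of a threshold in $\alpha$ and $\beta$, for mixtures of linear classifiers.

We borrow several techniques.
The upper bounds count sign patterns as in~\cite{GJ}, sparsify mixtures as in~\cite{MY}, and use perturbations that are universal in the sense of~\cite{MFFF}.
The cubic bound combines bit extraction~\cite{BMM}, folding descriptions of circles and parabolas~\cite{BN,Yar}, and the passage from equations to pairs of inequalities known from hardness proofs~\cite{AK,GR}.
The quadratic bound uses the conflict graph of a proof system~\cite{FGLSS}, randomized in the spirit of~\cite{FK}.

\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$ and denote unit vectors by $\mathbf e_i$.
Logarithms are binary, and $d\ge2$.
The positive and negative parts of a vector $\mu$ are $\mu^+$ and $\mu^-$.

\subsection{Linear classifiers}
A \emph{labelled data set} is a finite set of points $\x\in\R^d$ with labels $y(\x)\in\{-1,+1\}$.
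A \emph{linear classifier} $c$ outputs the sign of an affine function $f_c$.
In the notation of~\cite{GJPR}, it is the network with outputs $\mathrm{ReLU}(f_c)$ and $\mathrm{ReLU}(-f_c)$.
A \emph{perturbation} is a vector $\mathbf v$ with $\|\mathbf v\|_1\le\eps$.
It \emph{fools} $c$ at $\x$ if $y(\x)f_c(\x+\mathbf v)\le0$.
Ties count as errors, as they do in~\cite{GJPR}.
An \emph{ensemble} is a finite set $C$ of linear classifiers, and a \emph{mixture} is a probability distribution on an ensemble.

\subsection{Uniform convergence}
We identify a sample $X$ of $n$ independent draws from a distribution $\D$ with its empirical distribution.
We need three standard facts.

\begin{proposition}[From~\cite{DL,SB,War,GJ}]\label{prop:tools}
Let $\mathcal F$ be a class of $[0,1]$-valued functions on a finite set, and let $\Delta=\sup_{f\in\mathcal F}|\Ex_Xf-\Ex_\D f|$.
\begin{enumerate}
\item[(a)] If $\mathcal F$ is $\{0,1\}$-valued and has VC dimension at most $v\ge1$, then $\Ex\Delta=O(\sqrt{v/n})$.
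\item[(b)] If $\mathcal F$ has at most $\Pi$ restrictions to any $n$ points, then $\Ex\Delta=O(\sqrt{\log(2\Pi)/n})$.
\item[(c)] Any $P\ge p$ polynomials of degree at most $D\ge1$ in $p$ real variables take at most $(8eDP/p)^p$ sign vectors in $\{-,0,+\}^P$.
\end{enumerate}
\end{proposition}

\section{Problem Statement}
A \emph{population} $\D$ is a probability distribution on a labelled data set of any size.
A \emph{deterministic attack} $\delta$ assigns a perturbation to each point.
A \emph{randomized attack} $\mathbb P$ is a finitely supported distribution on deterministic attacks.

\begin{definition}[Value and robustness, cf.~\cite{GJPR}]
The \emph{value} of an ensemble $C$ on $\D$ is
\[
\Val(C,\D)=\max_{\mathbb P}\,\min_{c\in C}\ \Pr_{\x\sim\D,\,\delta\sim\mathbb P}[\delta(\x)\text{ fools }c\text{ at }\x].
\]
The ensemble is \emph{$(\eps,\alpha)$-robust} on $\D$ if $\Val(C,\D)<\alpha$.
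\end{definition}
The procedure of~\cite{GJPR} decides whether $\Val(C,X)<\alpha$, where we count repeated sample points with multiplicity.

\begin{definition}[Sample complexity of verification]
Let $0<\alpha<\beta<1$ and $m\in\{1,2,\dots,\infty\}$.
We define $N=N(\alpha,\beta,d,m)$ as the least integer such that the following holds for all $n\ge N$, all $\eps>0$, and all populations $\D$ in $\R^d$.
With probability at least $2/3$ over a sample $X$ of size $n$, every ensemble $C$ with $|C|\le m$ satisfies
\begin{equation}\label{eq:goal}
\Val(C,X)<\alpha\ \Longrightarrow\ \Val(C,\D)<\beta.
\end{equation}
We define $N_b\le N$ in the same way, but require $\eps$, all coordinates of data points, and all coefficients of classifiers to be integers of absolute value at most $2^b$.
\end{definition}
By scaling, $N_b$ also covers fixed-point numbers.
Perturbations are always real.
From now on $r=\min\{m,d\}$, and implied constants may depend on $\alpha$, $\beta$, and an accuracy $\gamma$ chosen from them.

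It is convenient to look at the game from the side of the defender.
For a mixture $\lambda$, let
\[
h_\lambda(\x)=\max_{\|\mathbf v\|_1\le\eps}\lambda(\{c:\mathbf v\text{ fools }c\text{ at }\x\}).
\]
A \emph{$K$-mixture} is the uniform distribution on a list of $K$ classifiers, with repetitions allowed.

\begin{lemma}\label{lem:mix}
We have $\Val(C,\D)=\min_\lambda\Ex_\D h_\lambda$, where $\lambda$ ranges over the mixtures on $C$.
Moreover, for every $\gamma\in(0,1)$ there is a $K$ with $r\le K=O(r/\gamma^2)$ such that, if $|C|\le m$, every mixture $\lambda$ on $C$ has a $K$-mixture $\lambda'$ on $C$ with $|h_\lambda-h_{\lambda'}|\le\gamma$ everywhere.
\end{lemma}
\begin{proof}
Deterministic attacks induce finitely many loss vectors, so the minimax theorem applies.
A best response to $\lambda$ treats each point separately, which gives the first claim.

The sets $\{c\in C:yf_c(\mathbf u)\le0\}$, for $\mathbf u\in\R^d$ and $y=\pm1$, are cut out by homogeneous halfspaces in the coefficient space $\R^{d+1}$.
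Their VC dimension is at most $\min\{m,d+1\}\le2r$.
By Proposition~\ref{prop:tools}(a), some sample of size $K$ from $\lambda$ approximates all their masses within $\gamma$.\qed
\end{proof}

\section{Theoretical Results}
We first prove three upper bounds, which decrease as $\beta$ moves away from $\alpha$.
We then construct ensembles that show the first bound to be tight for $\beta<2\alpha$, and the second to be nearly tight in part of its range.

\subsection{Bounding the number of data points}
Let $\mathbf v_1,\dots,\mathbf v_{2d}$ be the vectors $\pm\eps\mathbf e_j$.
For a $K$-mixture $\lambda$ with affine functions $f_1,\dots,f_K$, define the $K\times2d$ matrix $M(\x)$ by $M(\x)_{it}=y(\x)f_i(\x+\mathbf v_t)$.
The perturbations are the convex combinations of the $\mathbf v_t$.
Hence
\begin{equation}\label{eq:phi}
h_\lambda(\x)=\varphi(M(\x)),\quad\text{where}\quad
\varphi(M)=\max_{\mu\ge0,\ \mu\ne0}\frac{|\{i:(M\mu)_i\le0\}|}{K}.
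\end{equation}

\begin{proposition}[General bound]\label{prop:general}
For all $0<\alpha<\beta<1$ we have $N=O(dr^2\log(2d/r))$.
\end{proposition}
\begin{proof}
Take $K$ from Lemma~\ref{lem:mix} for $\gamma=(\beta-\alpha)/3$.
The signs of the maximal minors of a matrix of full column rank determine which sign vectors occur in its column space~\cite[Ch.~3]{OM}.
Apply this to $M$ stacked below an identity matrix.
It follows that the signs of the square minors of $M$ determine the possible sign vectors of $(\mu,M\mu)$, and therefore determine $\varphi(M)$.

For $n$ data points there are $n\binom{K+2d}{K}$ such minors, counting the empty ones.
They are polynomials of degree at most $K$ in the $K(d+1)$ coefficients of the classifiers.
By Proposition~\ref{prop:tools}(c), the number $\Pi$ of restrictions of the functions~\eqref{eq:phi} to these points satisfies
\[
\log\Pi\le K(d+1)\left(\log\frac{8en}{d}+K\log\frac{e(K+2d)}{K}\right).
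\]
If $n=\theta dr^2\log(2d/r)$ with $\theta\ge2$, this is $O(n\log\theta/\theta)$.
Suppose that $\theta$ exceeds a suitable constant.
By Proposition~\ref{prop:tools}(b) and Markov's inequality, with probability at least $2/3$ all $K$-mixtures $\lambda'$ satisfy $|\Ex_Xh_{\lambda'}-\Ex_\D h_{\lambda'}|\le\gamma$.
Lemma~\ref{lem:mix} then gives $\Val(C,\D)\le\Val(C,X)+3\gamma$ whenever $|C|\le m$.\qed
\end{proof}

The exponentially many minors are the source of the third factor in $d^3$.
We can avoid them by rounding $M$, at the price of half the value.

\begin{proposition}[Losing a factor of two]\label{prop:two}
If $2\alpha<\beta<1$, then $N_b=O(dr\log(bd))$ for all $b\ge1$.
\end{proposition}
\begin{proof}
Choose $\gamma\in(0,1/2)$ such that $(\alpha+2\gamma)/(1/2-\gamma)+\gamma<\beta$.
Take $K$ from Lemma~\ref{lem:mix} and put $\eta=\gamma/(2d)$.
For a $K$-mixture $\lambda$, the entries of $M=M(\x)$ are integers of absolute value at most $(d+2)4^b$.
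Round each of them up to the next element of the grid $\{0\}\cup\{\pm(1+\eta)^j:j\ge0\}$.
The resulting matrix satisfies $M\le\tilde M\le M+\eta|M|$ entrywise.
Let $\tilde h_\lambda(\x)=\varphi(\tilde M)$.
We claim that
\begin{equation}\label{eq:sandwich}
(1/2-\gamma)\,h_\lambda\le\tilde h_\lambda\le h_\lambda.
\end{equation}

The second inequality follows from $M\le\tilde M$.
For the first, let $\mu$ attain $\varphi(M)$ and put $\mu'_t=(1+U_t)\mu_t$, where the $U_t$ are independent and uniform on $(-1,1)$.
Consider a row $i$ with $(M\mu)_i\le0$, and let $\sigma=\sum_t|M_{it}|\mu_t$.
If $\sigma=0$, then $(\tilde M\mu')_i=0$.
Otherwise,
\[
(\tilde M\mu')_i\le W+2\eta\sigma,\quad\text{where}\quad W=\sum_tM_{it}\mu_tU_t.
\]
The variable $W$ is symmetric.
One of its independent summands is uniform on an interval of length at least $\sigma/d$, so its density is at most $d/\sigma$.
Thus $(\tilde M\mu')_i\le0$ with probability at least $1/2-2\eta d=1/2-\gamma$.
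Summing over these rows proves~\eqref{eq:sandwich}.

Only $G=O(d(b+\log d))$ grid elements can occur.
On $n$ points, the rounded rows of one classifier are determined by the signs of $2dnG$ affine functions of its $d+1$ coefficients.
By Proposition~\ref{prop:tools}(c), the functions $\tilde h_\lambda$ have $2^{O(dr\log(nbd))}$ restrictions to these points.
Once $n$ exceeds a suitable multiple of $dr\log(bd)$, their means on $X$ and on $\D$ therefore all differ by at most $\gamma$, with probability at least $2/3$.

In that event, suppose $\Val(C,X)<\alpha$.
By Lemma~\ref{lem:mix}, some $K$-mixture $\lambda$ on $C$ has $\Ex_Xh_\lambda<\alpha+\gamma$, and so $\Ex_\D\tilde h_\lambda<\alpha+2\gamma$.
Now~\eqref{eq:sandwich} gives $\Val(C,\D)\le\Ex_\D h_\lambda<\beta$.\qed
\end{proof}

The third bound does not count ensembles at all.
The attacker reuses a perturbation that was meant for another data point.

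\begin{proposition}[Losing a square root]\label{prop:root}
For every population and every $n$, with probability at least $2/3$ all ensembles $C$ satisfy
\[
\Val(C,X)\ge\tfrac12\Val(C,\D)^2-O(\sqrt{d/n}).
\]
If $\sqrt{2\alpha}<\beta<1$, then $N=\Theta(d)$ for every $m$.
\end{proposition}
\begin{proof}
Let $\mathbb P$ attain $\Val(C,\D)$.
We define a new randomized attack.
Draw $\delta\sim\mathbb P$.
For each label $y$ of positive mass, independently draw $\x'_y$ from the conditional distribution $\D_y$ of points with that label.
Perturb \emph{every} point with label $y$ by $\delta(\x'_y)$.

Fix $c\in C$ and $y$, and let $q(\x)$ be the probability that $\delta(\x)$ fools $c$ at $\x$.
Since $f_c$ is affine, a perturbation that fools $c$ at a point $\x'$ with label $y$ also does so at every $\x$ with that label and $yf_c(\x)\le yf_c(\x')$.
Let $I$ be the indicator of this inequality, for independent $\x,\x'\sim\D_y$.
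On $\D_y$, the new attack causes $c$ a loss of at least
\[
\Ex[q(\x')I]\ \ge\ \Ex[q(\x)q(\x')I]\ \ge\ \tfrac12(\Ex_{\D_y}q)^2,
\]
where the last step uses the symmetry between $\x$ and $\x'$.
By Jensen's inequality, the loss on $\D$ is at least $\frac12(\Ex_\D q)^2\ge\frac12\Val(C,\D)^2$.

For each outcome of the new attack, the points with label $y$ at which $c$ is fooled are those in some halfspace.
By Proposition~\ref{prop:tools}(a), with probability at least $2/3$ the masses under $X$ and $\D$ of all such sets differ by $O(\sqrt{d/n})$.
This event does not depend on $C$.
It gives the stated inequality, and hence $N=O(d)$ when $\beta^2/2>\alpha$.

For the lower bound, let $\eps=1$ and let $\D$ be uniform on the points $2\mathbf e_j$, all labelled $+1$.
Consider the classifier with bias $0$ and weight $+1$ on the sampled coordinates and $-1$ on the others.
Its value is $0$ on $X$, and at least $\beta$ on $\D$ if $n\le(1-\beta)d$.\qed
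\end{proof}

\subsection{A cubic lower bound}
We now show that Proposition~\ref{prop:general} is optimal for every ratio $\beta/\alpha$ below $2$.

\begin{theorem}\label{thm:cubic}
Let $0<\alpha<\beta<\min\{2\alpha,1\}$, and let $r$ be sufficiently large.
Then
\[
N=\Theta\bigl(dr^2\log(2d/r)\bigr).
\]
The same holds for $N_b$ if $b$ is at least a suitable constant times $r\log d$.
\end{theorem}
The proof rests on the following lemma, which we establish afterwards.

\begin{lemma}[Memorizing ensembles]\label{lem:mem}
Let $\gamma\in(0,1/2)$, and let $r$ be sufficiently large.
There are a bound $\eps$, a set $Z\subseteq\R^d$ of $\Omega(dr^2\log(2d/r))$ points labelled $+1$, and a point $\x_0$ labelled $-1$ with the following property.
For every $T\subseteq Z$ there are an ensemble $C_T$ of at most $m$ classifiers and a mixture $\lambda$ on it such that
\begin{itemize}
\item[(i)] all classifiers are correct on the unperturbed points of $Z$, and $h_\lambda(\x_0)=0$,
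\item[(ii)] at each point of $T$, one perturbation fools all classifiers, and
\item[(iii)] $h_\lambda\le1/2+\gamma$ on $Z\setminus T$.
\end{itemize}
The coordinates, the coefficients, and $\eps$ are integers of $O(r\log d)$ bits.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:cubic}]
The upper bound is Proposition~\ref{prop:general}.
For the lower bound, choose $\theta$ with $\beta<\theta<\min\{2\alpha,1\}$.
Then choose $\gamma\in(0,1/2)$ such that $(\theta+\gamma)(1/2+\gamma)<\alpha$ and $\theta(1-\gamma)\ge\beta$.
Let $\D$ spread mass $\theta$ evenly over $Z$ and put the rest on $\x_0$.

Draw $n=\lfloor\gamma|Z|\rfloor$ points, and let $T$ be the set of points of $Z$ that were not drawn.
By (ii), $\Val(C_T,\D)\ge\theta(1-\gamma)\ge\beta$.
By Chebyshev's inequality, with probability above $1/2$ at most $(\theta+\gamma)n$ draws lie in $Z$.
In that case (i), (iii), and Lemma~\ref{lem:mix} give $\Val(C_T,X)<\alpha$.
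So~\eqref{eq:goal} fails, and $N>n$.\qed
\end{proof}

To prove Lemma~\ref{lem:mem}, we build a linear system whose feasibility reveals one bit of a large table.
We then turn the system into an ensemble.

\subsubsection{Enforcing a digit expansion.}
Let $k,B\ge1$, $s=2^{B+1}$, and $\psi(u)=u(1-u)$.
A \emph{word} is a sequence $\w=(w_0,\dots,w_{k-1})$ of $B$-bit numbers, whose bits we index by $[B]$.
We encode it by the number $\nu(\w)=\nu_0$, where
\[
\nu_k=0\quad\text{and}\quad\nu_t=(2w_t+\nu_{t+1})/s\in[0,1).
\]

For $0\le t<k$, $0\le a<s$, and $0\le p\le B$, we introduce a variable $\mu_{t,a,p}\ge0$, but only if $p=0$ or bit $p$ of $\lfloor a/2\rfloor$ is $1$.
For a function $F$ of $(a,p)$, let $\Ex_t[F]$ be the linear form $\sum_{a,p}F(a,p)\mu_{t,a,p}$.
Given $p_0,\dots,p_{k-1}\in\{0,\dots,B\}$, consider the system
\begin{gather}
\Ex_t[1]=1,\qquad\Ex_t[p]=p_t,\qquad\Ex_t[p^2]=p_t^2\qquad(0\le t<k),\label{eq:lp1}\\
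\Ex_t[a\bmod2]=\Ex_{t+1}[a/s]\qquad(0\le t<k-1),\label{eq:lp2}\\
\Ex_0[a/s]=\nu(\w),\qquad\sum_{t<k}s^{-2t}\,\Ex_t[\psi(a/s)]=\psi(\nu(\w)).\label{eq:lp3}
\end{gather}
The word enters only through the two right-hand sides in~\eqref{eq:lp3}.

\begin{lemma}\label{lem:digits}
The system \eqref{eq:lp1}--\eqref{eq:lp3} has a nonnegative solution if and only if, for every $t$ with $p_t\ne0$, bit $p_t$ of $w_t$ is $1$.
\end{lemma}
\begin{proof}
Let $\mu\ge0$ satisfy \eqref{eq:lp1} and~\eqref{eq:lp2}.
Each $\Ex_t$ is then the expectation under a probability distribution.
Under this distribution $p$ has variance zero, so $p=p_t$.
With $a'$ an independent copy of $a$, let
\[
D_t=\Var_t(a)-\Var_t(a\bmod2)=\tfrac12\Ex_t\bigl[(a-a')^2-(a\bmod2-a'\bmod2)^2\bigr].
\]
Then $D_t\ge0$, with equality exactly when the support of $a$ lies within two consecutive integers.

Put $u_0=\Ex_0[a/s]$ and $u_{t+1}=\Ex_t[a\bmod2]$.
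By~\eqref{eq:lp2}, $u_t=\Ex_t[a/s]$ for all $t<k$.
Therefore $\psi(u_t)-\Ex_t[\psi(a/s)]=s^{-2}\Var_t(a)$ and $\psi(u_{t+1})=\Var_t(a\bmod2)$.
Telescoping yields
\begin{equation}\label{eq:tele}
\psi(u_0)-\sum_{t<k}s^{-2t}\,\Ex_t[\psi(a/s)]=s^{-2k}\psi(u_k)+\sum_{t<k}s^{-2t-2}D_t,
\end{equation}
and all terms on the right are nonnegative.

If~\eqref{eq:lp3} holds, then the left side is zero, so every $D_t$ is zero.
A distribution within two consecutive integers is determined by its mean.
If $u_t=\nu_t$, this mean is $2w_t+\nu_{t+1}$.
Then $a=2w_t+1$ with probability $\nu_{t+1}$ and $a=2w_t$ otherwise, so $u_{t+1}=\nu_{t+1}$.
As $u_0=\nu_0$, this holds for all $t$ by induction.
In particular, the variable $\mu_{t,2w_t,p_t}$ exists, which is the stated condition on $w_t$.

Conversely, under that condition the distributions just described use only existing variables.
They satisfy \eqref{eq:lp1} and~\eqref{eq:lp2}, with $u_0=\nu(\w)$, $u_k=0$, and all $D_t=0$.
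By~\eqref{eq:tele}, they also satisfy~\eqref{eq:lp3}.\qed
\end{proof}

\subsubsection{Enforcing nonnegative perturbations.}
The attacker could violate a constraint checked by only a few classifiers at little cost.
We therefore impose the sign constraints through the attack bound, which binds all classifiers at once.
Split the coordinates into \emph{parameters} $\z$ and \emph{variables} $\mu$.

\begin{lemma}\label{lem:face}
Let $g(\z,\mu)$ be affine, with linear coefficients of absolute value at most $H$, and let $f=g+H(\eps-\sum_t\mu_t)$.
Every perturbation $(\zeta,\mu)$ of a point $(\z,\mathbf0)$ satisfies $f(\z+\zeta,\mu)\ge g(\z,\mu^+)$.
Equality holds if $\zeta=0$, $\mu\ge0$, and $\sum_t\mu_t=\eps$.
\end{lemma}
\begin{proof}
We have $g(\z+\zeta,\mu)\ge g(\z,\mu^+)-H(\|\zeta\|_1+\|\mu^-\|_1)$, and also $\eps-\sum_t\mu_t\ge\eps-\|\mu^+\|_1\ge\|\zeta\|_1+\|\mu^-\|_1$.
The case of equality is immediate.\qed
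\end{proof}

\subsubsection{Assembling the ensemble.}
Let $J=\lfloor d/2\rfloor$ and $k=\lfloor\gamma r/64\rfloor\ge1$.
Let $B$ be maximal such that $4ks^2\le d$, where $s=2^{B+1}$.
Then $B\ge1$ and $4^B>d/r$, so $3B\ge\log(2d/r)$.
A table of words $\w^{j,i}$, for $j\in[J]$ and $i\in[k]$, thus holds
\[
Jk^2B=\Omega(dr^2\log(2d/r))
\]
bits.
The \emph{address} of bit $p^*$ of $w^{j,i}_{t^*}$ is the vector
\[
\z=(\xi,\chi,(p_t)_t,(p_t^2)_t)\in\R^{J+3k}
\]
with $\xi=\mathbf e_j$, $\chi=\mathbf e_i$, $p_{t^*}=p^*$, and $p_t=0$ for $t\ne t^*$.
Let $Z$ consist of the points $(\z,\mathbf0)$ for all addresses $\z$.
Given $T\subseteq Z$, set a bit of the table to $1$ exactly when its point lies in $T$.

Write $\Lambda$ and $\Lambda'$ for the two left-hand sides in~\eqref{eq:lp3}.
Replace~\eqref{eq:lp3} by the following constraints, for all $i\in[k]$:
\[
\Bigl|\Lambda-\sum_j\nu(\w^{j,i})\,\xi_j\Bigr|\le1-\chi_i,\qquad
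\Bigl|\Lambda'-\sum_j\psi(\nu(\w^{j,i}))\,\xi_j\Bigr|\le1-\chi_i.
\]
At an address, \eqref{eq:lp1} ensures that all compared quantities lie in $[0,1]$.
So the constraints with $\chi_i=0$ are vacuous, and the other two are~\eqref{eq:lp3} for the addressed word.

Turn these $4k$ inequalities into equations by adding nonnegative slack variables, and multiply all equations by $s^{2k}$.
Also add a dummy variable that occurs in no equation.
We obtain $R\le8k$ equations $E_1=\dots=E_R=0$ that are affine in $(\z,\mu)$ and have integer coefficients.
By Lemma~\ref{lem:digits}, at a point of $Z$ they have a solution $\mu\ge0$ exactly when the point lies in $T$.

In a solution, the original variables sum to $k$ and the slack variables to at most $4k$.
Using the dummy, we can make the total equal to $\eps:=5k$.
The number of coordinates is at most $J+3k+ks(B+1)+4k+1\le J+2ks^2\le d$, and we pad with unused parameters.

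Let $L=\lceil4k/\gamma\rceil$.
For $l\in[L]$, define
\[
g_l=\sum_{\iota=1}^Rl^{\,\iota-1}E_\iota
\qquad\text{and}\qquad
f_l^\pm=\pm g_l+H\Bigl(\eps-\sum_t\mu_t\Bigr).
\]
Here $H$ is the least integer that exceeds the absolute values of all coefficients of the $g_l$, including the constant terms, and of their values on $Z$.
Let $C_T$ consist of the $2L\le r/8+2\le m$ classifiers $f_l^\pm$, and let $\lambda$ be uniform on this list.
Let $\x_0$ have the dummy coordinate $4\eps$ and all other coordinates zero.
All numbers have $O(kB+k\log L)=O(r\log d)$ bits.

\begin{proof}[of Lemma~\ref{lem:mem}]
For (i), the choice of $H$ makes every $f_l^\pm$ positive on $Z$.
Moreover, $f_l^\pm(\x_0)<H-3H\eps$, and a perturbation adds at most $2H\eps$.
So no classifier can be fooled at $\x_0$.

For (ii), perturb a point of $T$ by a solution $\mu\ge0$ with sum $\eps$.
Then every $f_l^\pm$ equals zero.

For (iii), let $(\zeta,\mu)$ be a perturbation of $(\z,\mathbf0)\in Z\setminus T$.
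As $\mu^+$ is not a solution, $g_l(\z,\mu^+)$ is a nonzero polynomial in $l$ of degree less than $R$.
If $l$ is not one of its roots, Lemma~\ref{lem:face} shows that $f_l^+$ or $f_l^-$ is positive at the perturbed point.
Hence at most $L+8k\le(1/2+\gamma)\cdot2L$ classifiers in the list are fooled.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:cubic}.
Together with Proposition~\ref{prop:root}, it gives the threshold at $1/2$.

\begin{corollary}
Let $m\ge d$.
If $\alpha<1/2$, then $N=\Theta(d)$ for some $\beta<1$.
If $\alpha>1/2$, then $N=\Theta(d^3)$ for every $\beta\in(\alpha,1)$.
\end{corollary}

\begin{remark}
Ties are not essential to the construction.
If a set of classifiers cannot be fooled together at a point of $Z$, then by compactness the maximum of their functions has a positive minimum over all perturbations.
Subtracting a sufficiently small constant from every $f_l^\pm$ therefore preserves (i) and (iii), and makes the errors in (ii) strict.

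Long numbers, in contrast, are essential.
There are only $2^{O(drb)}$ different $K$-mixtures with $b$-bit coefficients, so Lemma~\ref{lem:mix} and Proposition~\ref{prop:tools}(b) give $N_b=O(drb)$.
\end{remark}

\subsection{A quadratic lower bound beyond the factor two}
An attacker who violates the equations above can still hope to fool one classifier in each pair.
To obtain ratios above $2$, we replace the equations by Boolean constraints.
We use short probabilistically checkable proofs of proximity.

\begin{proposition}[From~\cite{BS,Din}]\label{prop:pcp}
For every $\rho>0$ there is a $q_0$ with the following property.
For every Boolean circuit of size $S$, there is a distribution on constraints, each of which reads at most $q_0$ variables among the inputs and $S(\log S)^{O(1)}$ additional Boolean variables, such that
\begin{itemize}
\item every accepted input has an extension that satisfies all constraints, and
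\item if an input has relative Hamming distance at least $\rho$ from all accepted inputs, each of its extensions satisfies a random constraint with probability at most $1/2$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:quad}
There is an absolute constant $\kappa>0$ such that, if $0<\alpha<\beta\le\kappa\alpha^{1-\kappa}$, $b\ge2\log d$, and $r$ is sufficiently large, then $N_b\ge dr/(\log r)^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\Enc$ be a systematic binary code for $k$-bit messages with constant relative distance and encoding circuits of size $O(k)$~\cite{Spi}.
A circuit of size $O(k)$ accepts exactly the pairs $(\Enc(\w),\Enc(\w'))$ in which $\w$ and $\w'$ have a common $1$.
If $w_i=0$, then $(\Enc(\w),\Enc(\mathbf e_i))$ has constant relative distance from all accepted pairs.
So Proposition~\ref{prop:pcp} applies with an absolute constant $q_0$.

Put $\kappa=2^{-q_0-4}$.
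Let $t\ge1$ be minimal with $2^{1-(q_0+1)t}<\alpha$, and let $q=q_0t$.
Minimality gives $2^{-(q_0+1)t}\ge2^{-q_0-2}\alpha$.
Since $\kappa\le1/(q_0+1)$, we get
\begin{equation}\label{eq:params}
2^{1-t-q}<\alpha\qquad\text{and}\qquad2^{-q-2}\ge\kappa\alpha^{1-1/(q_0+1)}\ge\beta.
\end{equation}

\emph{Tests and masks.}
Let $V=k(\log k)^{O(1)}$ be the number of Boolean variables.
A \emph{test} is a conjunction of $t$ independent random constraints, padded to read exactly $q$ variables.
By Hoeffding's inequality and a union bound over all $2^V$ assignments, there is a list of $L=O(V)$ tests with the following property.
Whenever $w_i=0$, every extension of $(\Enc(\w),\Enc(\mathbf e_i))$ passes at most $2^{1-t}L$ of them.

Likewise, a union bound over tests and patterns gives a list of $R=O(\log L)$ \emph{masks} $\sigma\in\{0,1\}^V$ such that, on the variables of each test, each of the $2^q$ patterns is taken by at least $2^{-q-1}R$ masks.

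\emph{The population.}
We use parameters $\xi_{j,\sigma}$ and $\chi_{i,\sigma}$ for $j\in[J]$, $i\in[k]$, and each mask $\sigma$.
We use a variable $\mu_{\tau,a}$ for each test $\tau$ and each assignment $a$ to the $q$ variables it reads.
Choose $k=r/(\log r)^{O(1)}$ such that $kR+2^qL\le r/2$, and let $J=\lfloor d/(2R)\rfloor$.
There are then at most $d$ coordinates.
The point $(j,i,\sigma)$ has $\xi_{j,\sigma}=\chi_{i,\sigma}=1$, all other coordinates zero, and label $+1$.
Let $\D$ be uniform on these points, and let $\eps=L$.

\emph{The ensemble.}
Let $X$ be any sample of size at most $Jk/2$.
Define $\w^j\in\{0,1\}^k$ by setting $w^j_i=0$ exactly when $X$ contains a point $(j,i,\sigma)$ for some $\sigma$.

The parameter $\xi_{j,\sigma}$ \emph{vetoes} the pair $(\tau,a)$ if the unmasked assignment $a\oplus\sigma|_\tau$ fails $\tau$ or contradicts $\Enc(\w^j)$ on the first half of the input.
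The parameter $\chi_{i,\sigma}$ vetoes it if that assignment contradicts $\Enc(\mathbf e_i)$ on the second half.
Two pairs \emph{conflict} if they give different values to a common Boolean variable.
Define
\[
g_{\tau,a}=1-\mu_{\tau,a}+\sum_{(\tau',a')\text{ conflicts with }(\tau,a)}\mu_{\tau',a'}\;+\;L\sum_{z\text{ vetoes }(\tau,a)}z.
\]
Let $C$ consist of the $2^qL\le m$ classifiers that Lemma~\ref{lem:face} produces from these functions with $H=L$.
All coefficients are integers of absolute value at most $d^2$.

\emph{The value on $X$.}
Perturb a sample point $(j,i,\sigma)$.
By Lemma~\ref{lem:face}, each fooled classifier has $g_{\tau,a}\le0$ at $\mu^+$ and the unperturbed parameters.
As $\mu^+_{\tau,a}\le L$, it is vetoed by neither $\xi_{j,\sigma}$ nor $\chi_{i,\sigma}$.
The functions $g$ of two conflicting pairs sum to at least $2$ there, so no two fooled classifiers conflict.

The fooled classifiers thus belong to distinct tests.
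Their unmasked assignments are parts of a single extension of $(\Enc(\w^j),\Enc(\mathbf e_i))$, which passes all these tests.
Since $w^j_i=0$, at most $2^{1-t}L$ classifiers are fooled.
The uniform mixture gives $\Val(C,X)\le2^{1-t-q}$.

\emph{The value on $\D$.}
At least half of the pairs $(j,i)$ have $w^j_i=1$.
For each of them, fix an extension $\pi$ of $(\Enc(\w^j),\Enc(\mathbf e_i))$ that passes all tests.
At the point $(j,i,\sigma)$, set $\mu_{\tau,a}=1$ if $a=(\pi\oplus\sigma)|_\tau$, and $\mu_{\tau,a}=0$ otherwise.
This perturbation has norm $L$.
The chosen pairs do not conflict, and neither nonzero parameter vetoes them, so their classifiers are fooled.
Each classifier is chosen for at least a fraction $2^{-q-1}$ of the masks.
Hence $\Val(C,\D)\ge2^{-q-2}$.

By~\eqref{eq:params}, the implication~\eqref{eq:goal} fails for every sample of size at most $Jk/2=dr/(\log r)^{O(1)}$.\qed
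\end{proof}

\section{Conclusion and Future Work}
For an ensemble of linear classifiers that may depend on the data, what a robustness certificate says about the population depends sharply on its bound.
Below $\alpha=1/2$, linearly many data points yield a nontrivial guarantee.
Above it, ensembles of $d$ or more classifiers require cubically many in the worst case, and this number suffices.

Some cases remain open.
For numbers of polynomial bit length and $\max\{2\alpha,\kappa\alpha^{1-\kappa}\}<\beta\le\sqrt{2\alpha}$, our bounds lie between $\Omega(d)$ and $O(d^2\log d)$.
We have not settled the boundary $\beta=2\alpha$, nor whether Proposition~\ref{prop:two} needs its dependence on $b$.
It would also be useful to locate the corresponding thresholds for other norms and for more than two labels.

\end{document}
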